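\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\E}{\mathbb{E}}

\title{Covering Greedily Takes Depth: Nearly Linear Lower Bounds\\
for Small-State Graph Neural Networks at the Two-Hop Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expressivity results for graph neural networks (GNNs) often build a network that runs a classical algorithm step by step. We ask whether the steps can be skipped. Loevenich et al.\ show that depth $O(\Delta)$ suffices to reproduce the greedy covering loop of multipoint relay selection on a two-hop ball of maximum degree $\Delta$. We prove that, for networks with polylogarithmic-size states, this depth is worst-case optimal up to polylogarithmic factors. If states and aggregated messages have $b\ge\log\Delta$ bits, an $L$-layer network that outputs a greedy cover needs $L\sqrt b=\Omega(\Delta/\log^{5/2}\Delta)$, even with unit costs, randomness and free tie-breaking. Allowing a different cover does not remove the obstacle. With link costs up to $\Delta$, staying within a factor $\alpha$ of the greedy cost on every instance requires $Lb=\Omega(\Delta/(9^\alpha\log^{5/2}\Delta))$, and for $\alpha=1$ unit costs suffice. Both bounds come from one example, in which greedy uses $O(\Delta)$ candidates as a random-access memory of nearly $\Delta^2$ bits. The example also shows that computing a minimum-degree peeling order of an $n$-vertex graph takes $\widetilde\Omega(n)$ semi-streaming passes, improving the known $\widetilde\Omega(n^{1/3})$.
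\end{abstract}

\section{Introduction}
A node in a link-state routing protocol chooses relays among its neighbors so that they cover all of its two-hop neighbors. Loevenich et al.~\cite{source} study this \emph{multipoint relay} (MPR) problem as a learning task under a hard information horizon. They show that a one-hop view is too short, and that on the two-hop ball a GNN of depth $O(\Delta)$ reproduces the cardinality greedy (their Theorem~1) and the weighted greedy (their Theorem~2). The network they train has only three layers, followed by a decoder. It matches or beats greedy on $93.5\%$ of their test instances.

This leaves a wide gap between the depth that is proved to suffice and the depth that is used. Distance cannot explain the gap, because the ball has diameter at most four and the center is adjacent to every candidate. The hardness of set cover cannot explain it either, because the target is only the greedy solution. One might therefore hope for a shallow network that is never worse than greedy. We show that there is none unless its node states are very large.

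We make three contributions. First, we prove that reproducing greedy with $O(\log\Delta)$-bit states takes depth $\Omega(\Delta/\log^3\Delta)$, so the constructions of~\cite{source} are nearly optimal (Theorem~\ref{thm:rep}). Second, we prove that nearly linear depth remains necessary, at polylogarithmic state size, if the network need only match the greedy \emph{cost}. With link costs up to $\Delta$, depth $\Delta^{1-o(1)}$ is necessary even to stay within a factor $o(\log\Delta)$ of that cost (Theorem~\ref{thm:cost}). Third, we use the same example to determine, up to polylogarithmic factors, the number of semi-streaming passes needed for degree peeling (Theorem~\ref{thm:stream}). All three are worst-case results over general graphs.

\section{Local Set Cover under a Bounded Node State}
An instance consists of a center $v$, its neighbors $N_1$ (\emph{candidates}), and the nodes $N_2$ at distance two (\emph{terminals}). Candidate $x$ has a positive integer cost $c(x)$ and covers the set $\cov(x)$ of adjacent terminals. A \emph{cover} is a set of candidates that covers $N_2$. All degrees are at most $\Delta$, so there are at most $\Delta$ candidates.

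The \emph{gain} $g(x)$ is the number of uncovered terminals in $\cov(x)$. Greedy repeatedly picks a candidate maximizing $g(x)/c(x)$ until everything is covered. A \emph{greedy cover} is the result of any such run, with arbitrary tie-breaking. As in the theorems of~\cite{source}, this is the covering loop without the protocol's forcing pre-passes, and all candidates have the default willingness.

In an \emph{$(L,b)$-network}, each node $u$ holds a $b$-bit state $h_u$. The initial state is any function of the node's role, degree, cost and $O(\log\Delta)$-bit identifier. Each of the $L$ layers performs
\[
h_u\leftarrow \mathrm{UPD}\Big(h_u,\ \bigoplus_{w\in N(u)}\mathrm{MSG}(h_u,h_w,p_{uw})\Big),
\]
where $p_{uw}$ is the sender's port and $\oplus$ is an associative and commutative operation on $b$-bit strings. The functions $\mathrm{UPD}$ and $\mathrm{MSG}$ are arbitrary. They may depend on the layer, on the identifiers of the nodes involved, and on a shared random string. The final state of each candidate says whether it is selected. We assume $b\ge\log\Delta$ and that $\Delta$ is large. Logarithms are binary.

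The model includes sum and max aggregation, and attention whose numerator and denominator are accumulated in fixed point. Both constructions of~\cite{source} are $(O(\Delta),O(\log\Delta))$-networks when costs are at most $\Delta$, since the wide lookup table of the weighted construction can be placed inside $\mathrm{UPD}$.

\section{What a Shallow GNN Cannot Decide about the Greedy Cover}
We state the results with the ideas of their proofs. Complete proofs are in the supplement.

\begin{theorem}[Reproducing greedy]\label{thm:rep}
Suppose an $(L,b)$-network returns a greedy cover with probability at least $1/2$ on every unit-cost instance of maximum degree at most $\Delta$ in which each terminal has at most two coverers. Then
\[
L\sqrt b=\Omega\big(\Delta/\log^{5/2}\Delta\big).
\]
\end{theorem}

\noindent\emph{Proof idea.} Alice and Bob each hold a permutation of $\widetilde\Theta(\Delta^2)$ words. Each permutation is stored in the overlaps between $O(\Delta)$ ``row'' and ``column'' candidates. Greedy reads a table entry by picking a row and some columns. This disturbs the gains of the other rows and columns, so we give every such candidate a twin whose selection cancels the disturbance. The tables can then be read again. In this way greedy follows $\Theta(L)$ pointers, alternating between the two tables, while only $O(L\log\Delta)$ nodes separate Alice's part from Bob's. A network with too few layers to follow the pointers must move $\widetilde\Omega(\Delta^2)$ bits through these nodes.\hfill$\square$

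\medskip
The bound is tight up to polylogarithmic factors at both ends. At $b=O(\log\Delta)$, depth $O(\Delta)$ suffices by~\cite{source}. At $b=O(\Delta^2\log\Delta)$, three layers suffice: the center collects the instance by set union and announces the answer.

\begin{theorem}[Competing with greedy]\label{thm:cost}
Let $\alpha\ge1$. Consider the instances of maximum degree at most $\Delta$, with costs in $\{1,\dots,\Delta\}$, on which every greedy cover is optimal. Suppose that on each of them an $(L,b)$-network returns, with probability at least $1/2$, a cover costing at most $\alpha$ times the greedy cost. Then
\[
Lb=\Omega\big(\Delta/(9^{\alpha}\log^{5/2}\Delta)\big),
\]
with an absolute implied constant. For $\alpha=1$, the hypothesis is needed only on unit-cost instances.
\end{theorem}

\noindent\emph{Proof idea.} Two more players, Carol and Dave, each hold $\widetilde\Theta(\Delta)$ labeled candidates. A cheap cover must use the one label they share. We make this label the endpoint of the pointer chain, so that greedy is led to it. The network must then either follow the chain or compare the two lists through a narrow cut.\hfill$\square$

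\begin{remark}
Both theorems apply to the score-and-decode architecture of~\cite{source}, with finite-precision aggregation as above. Its decoder scans the candidates in score order and keeps those that cover a new terminal. After any prefix of the scan, the covered terminals are exactly the terminals adjacent to that prefix. So a candidate is kept if and only if it is the top-ranked coverer of some terminal. This test takes $O(1)$ further max-aggregation layers and $O(\log\Delta)$ further bits for tie-breaking.
\end{remark}

A \emph{minimum-degree peeling order}, or smallest-last order, is obtained by repeatedly deleting a vertex of minimum degree in the remaining graph, with arbitrary tie-breaking. Maximum-degree peeling is defined in the same way, and is the greedy algorithm for vertex cover.

\begin{theorem}[Peeling in graph streams]\label{thm:stream}
There is a constant $\gamma>0$ with the following property. Suppose a randomized algorithm makes $p\le\gamma n/\log n$ passes over the adversarially ordered edges of a simple $n$-vertex graph, uses $S$ bits of memory, and then outputs a minimum-degree peeling order with probability at least $1/2$. Then $pS=\Omega(n^2/\log^4 n)$. The same holds for maximum-degree peeling.
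\end{theorem}

\noindent\emph{Proof idea.} The example behind Theorem~\ref{thm:rep} is a multigraph on the candidates, with bounded multiplicities between distinct candidates. Cloning each vertex a constant number of times, and adding dummy vertices for the private terminals, makes it simple.\hfill$\square$

\medskip
With $\widetilde O(n)$ memory, therefore, spending one pass per vertex is optimal up to polylogarithmic factors.

\section{Related Work}
Loukas~\cite{loukas} obtains depth--width lower bounds for GNNs from distributed computing, including one for exact minimum vertex cover. Nisan~\cite{nisan} proves communication lower bounds for approximating set cover, using set systems of the kind introduced by Lund and Yannakakis~\cite{ly}. The Carol--Dave gadget in Theorem~\ref{thm:cost} is this construction, with independent lists of square-root size as in Babai, Frankl and Simon~\cite{bfs}. Those results compare an algorithm with the optimum, which greedy need not find either. Our addition is a mechanism that lets greedy find the hidden solution while a shallow network cannot.

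Ordered removal of vertices by degree is P-complete~\cite{greenlaw}, which is conditional evidence that it is sequential. The closest unconditional result is due to Assadi, Ghosh, Loff, Mittal and Mukhopadhyay~\cite{aglmm}, building on~\cite{ack}. They make a peeling process chase pointers, and show that computing degeneracy in $p$ passes needs $\widetilde\Omega(n^2/p^3)$ space. A peeling order gives the degeneracy in one more pass, so this implies $\widetilde\Omega(n^{1/3})$ semi-streaming passes for peeling. They also raise the question of whether nearly $n$ passes are needed for the ordering. Their graph spends a fresh layer of vertices on every pointer, whereas ours reuses one table. Theorem~\ref{thm:stream} answers the question for peeling orders. It does not improve their bound for the value of the degeneracy. Blin et al.~\cite{blin} prove $\widetilde\Omega(\sqrt n)$ rounds for degeneracy in the \textsc{congest} model, and conditional near-linear bounds for it and for lexicographic greedy rules.

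Our pointer-chasing lemma belongs to the line of Nisan and Wigderson~\cite{nw}. Its proof adapts density restoration~\cite{gpw}, which was applied to pointer chasing by Mao, Yang and Zhang~\cite{myz} and, in a related form, by Viola~\cite{viola}. Coretti, Dodis and Guo~\cite{cdg} use such decompositions for permutations. The address-matching couplings in our example follow the idea of Hopfield's associative memory~\cite{hopfield}.

Parallel algorithms attain a logarithmic approximation to set cover in polylogarithmic depth~\cite{brs,bpt}. This is consistent with Theorem~\ref{thm:cost}, which concerns greedy's cost on each instance and gives no bound once $\alpha\ge\log\Delta$.

\section{Conclusion}
The two-hop ball contains everything that greedy needs, but a network with small states cannot always use it quickly. With polylogarithmic states, the depth $O(\Delta)$ of~\cite{source} can be improved by at most a polylogarithmic factor, whether the goal is the greedy cover or only its cost. The results are asymptotic, and they make no claim about the small unit-disk instances used in the experiments of~\cite{source}. Two questions remain open: whether the trade-off of Theorem~\ref{thm:rep} is tight at intermediate state sizes, and whether Theorem~\ref{thm:cost} holds with unit costs for constant $\alpha>1$.

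\appendix
\section*{Supplementary Material}
Section~\ref{sec:chase} proves the communication bound, Section~\ref{sec:machine} builds the example, and the last three sections prove the theorems.

Throughout, Alice ($A$) and Bob ($B$) hold permutations $\pi_A,\pi_B$ of a set of $M$ \emph{words}. A word $p_0$ is fixed. \emph{Stage} $i\ge1$ is owned by $A$ if $i$ is odd and by $B$ if $i$ is even, and $p_i=\pi_Z(p_{i-1})$ for its owner $Z$. We write $Z'$ for the player other than $Z$.

An \emph{entry} is a pair $(Z,p)$. Its \emph{value} is $\pi_Z(p)$ and its \emph{successor} is $(Z',\pi_Z(p))$. The successor map is a bijection, so $\omega_0=(A,p_0),\ \omega_1=(B,p_1),\dots$ run through a cycle, which we call \emph{the cycle}. The value of $\omega_i$ is $p_{i+1}$. For independent uniform permutations, half the length of the cycle is uniform on $\{1,\dots,M\}$. Hence the length is at most $k$ with probability at most $k/M$.

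\section{The endpoint of a pointer chain}\label{sec:chase}

\begin{lemma}[no short list contains the endpoint]\label{lem:chase}
There is a constant $\gamma_0\in(0,1)$ with the following property. Let $k\ge2$, and let $\pi_A,\pi_B$ be independent and uniform. Consider a public-coin protocol with $R\le\gamma_0k$ messages, whose senders and lengths are prescribed, and whose total length $C$ satisfies $C+k\le\gamma_0M/\log k$. If the transcript and coins determine a set $Q$ of at most $\gamma_0M$ words, then $\Pr[p_k\in Q]\le1/10$.
\end{lemma}

\begin{proof}
Fix the coins and put $\delta=1/(2560(1+\ln k))$. We reveal information gradually. Each revealed item is a function of one player's input and of the earlier items. So the inputs are always conditionally uniform on a product set $X_A\times X_B$.

Some entries with known values are declared \emph{fixed}, and the others are \emph{free}. Let $f_Z$ be the number of free entries of $Z$. Call $Z$ \emph{dense} if, for all $t\ge1$, any $t$ distinct free entries of $Z$ take any prescribed values with conditional probability at most $(32/M)^t$. We use the inequality $f(f-1)\cdots(f-t+1)\ge(f/e)^t$ for $t\le f$. It shows that both players are dense at the start, when nothing is fixed. Let $\nu$ be the index of the first free entry on the cycle, or the length of the cycle if there is none.

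\emph{The process.} A \emph{phase} of player $Z$ has three steps.
\begin{enumerate}
\item[(i)] While the cycle has a free entry and the first one belongs to $Z$, reveal its value and fix it.
\item[(ii)] Reveal $Z$'s next message.
\item[(iii)] While $Z$ is not dense, choose a violating assignment and ask whether $\pi_Z$ agrees with it. If it does, fix those entries.
\end{enumerate}
Step (iii) ends, since each answer either fixes an entry or shrinks $X_Z$. Only step (i) changes $\nu$, because after it the first free entry belongs to $Z'$.

We run one phase for each of the $R$ messages. We then run \emph{silent} phases, which omit (ii) and belong to the owner of $\omega_\nu$. After each step (i) and each question, we stop if $\nu\ge k$, if the whole cycle is fixed, or if more than $\delta M$ entries are fixed (\emph{overflow}). There are at most $R+k$ phases, and both players are dense when each begins.

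\emph{Progress in a phase.} Condition on the state at the start of a phase in which $\omega_\nu$ belongs to $Z$. In other phases $\nu$ does not move. For a word $y$ that is not the value of a fixed entry of $Z$, let $\lambda(y)$ be the number of consecutive fixed entries met by following successors from $(Z',y)$, including that entry. The entry $(Z',y)$ has no fixed predecessor. By injectivity these runs are therefore disjoint and acyclic, and $\sum_y\lambda(y)\le\delta M$.

Let $y_1,y_2,\dots$ be the values revealed in (i), and let $D\ge1$ be the increase in $\nu$. Then $D\le\sum_t(1+\lambda(y_t))$, and $y_{t+1}$ is revealed only if $\lambda(y_t)\ge1$. A sequence $y_1,\dots,y_t$ determines the $t$ distinct free entries that were opened, so it has probability at most $(32/M)^t$. Summing over sequences, a $t$-th value is revealed with probability at most $(32\delta)^{t-1}$, and the expected contribution of $\lambda(y_t)$ is at most $(32\delta)^t$. Since $32\delta\le1/2$, at most two values are revealed in expectation, and
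\begin{equation}\label{eq:progress}
\E[D-1]\le2\sum_{t\ge1}(32\delta)^t\le128\delta\le1 .
\end{equation}

\emph{Overflow is unlikely.} The potential
\[
\Phi=\sum_{Z}\Big(\log\frac{f_Z!}{|X_Z|}+M-f_Z\Big)
\]
starts at $0$ and is at least the number of fixed entries. A message raises its expectation by at most the message length. A value revealed in (i) has entropy at most $\log f_Z$, so it raises the expectation by at most $1$.

Now consider a question about $t$ entries whose answer is yes with probability $q>(32/M)^t$. Since $f_Z\ge M/2$, a yes changes $\Phi$ by at most
\[
t\log\frac M{32}-t\log\frac M{2e}+t=t\log\frac e8\le-\tfrac32 .
\]
The answer no contributes $(1-q)\log\frac1{1-q}\le q\log e\le\frac32q$ to the expected change. So questions do not raise $\E\Phi$. At the end, $\E\Phi\le C+2(R+k)\le C+4k$, and overflow has probability at most $(C+4k)/(\delta M)$.

\emph{The last phase.} Unless there is overflow or the cycle has length at most $k$, some phase takes $\nu$ from below $k$ to at least $k$. There are three cases.
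\begin{itemize}
\item It is one of the first $R$ phases. By \eqref{eq:progress} and Markov's inequality, this has probability at most $2R/k$.
\item It is silent and starts at $\nu=k-1-d$ with $d\ge1$. Then $D-1\ge d$. For each $d$, at most one silent phase starts there. By \eqref{eq:progress}, the total probability is at most $\sum_{d<k}128\delta/d\le1/20$.
\item It is silent and starts at $\nu=k-1$. Then $Q$ is already determined and $p_k$ is the value of a free entry. By density, $p_k\in Q$ has conditional probability at most $32\gamma_0$.
\end{itemize}
Altogether,
\[
\Pr[p_k\in Q]\le\frac{C+4k}{\delta M}+\frac kM+\frac{2R}k+\frac1{20}+32\gamma_0=\frac1{20}+O(\gamma_0),
\]
which is at most $1/10$ for small $\gamma_0$.
\end{proof}

\section{An instance on which greedy chases pointers}\label{sec:machine}

We first design a process with signed interactions, in which a schedule says which group of candidates to pick from next. We then turn it into a covering instance on which greedy follows the schedule unaided.

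\subsection{Parameters}
Let $m$ be large, let $h=\lceil\log m\rceil$, and let $2\le k\le m/h$. Words are elements of $\{\pm1\}^\ell$, and $p_0=(1,\dots,1)$. The $\ell$ positions are split into a \emph{row part} $I_1$ and a \emph{column part} $I_2$, with
\[
\frac m{2h}<2^{|I_1|}\le\frac mh,\qquad \frac m{2h^2}<2^{|I_2|}\le\frac m{h^2}.
\]
Thus $M=2^\ell=\Theta(m^2/h^3)$ and $h\le\ell\le2h$. Call $(\pi_A,\pi_B)$ \emph{good} if no row part and no column part occurs more than $22h$ times among $p_0,\dots,p_{k-1}$.

A uniform pair is good with probability at least $0.99$. Indeed, until the cycle closes, each new $p_i$ is conditionally uniform on at least $M/2$ words, so it has a given row or column part with probability at most $4h^2/m$. That part occurs $22h$ times among these words with probability at most
\[
\binom k{22h}\Big(\frac{4h^2}m\Big)^{22h}\le\Big(\frac{4e}{22}\Big)^{22h}\le m^{-22}.
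\]
There are at most $2m$ parts, and the cycle closes within $k$ steps with probability $o(1)$.

\subsection{The scheduled process}

\paragraph{Units.} Each \emph{unit} $u$ consists of two candidates $u^+$ and $u^-$. The units are the \emph{registers} $r_{i,j}$, for $0\le i\le k$ and $1\le j\le\ell$, and the \emph{cells}. Each player has $\ell+1$ \emph{banks} of cells:
\begin{itemize}
\item one \emph{row bank}, with $22h$ numbered copies of a cell for every address $a\in\{\pm1\}^{I_1}$;
\item for each $j\le\ell$, a \emph{column bank} $j$, with $22h$ numbered copies of a cell for every address $a\in\{\pm1\}^{I_2}$ and every \emph{datum} $d\in\{\pm1\}$.
\end{itemize}
These candidates are partitioned into \emph{pools}. Each register is a pool. Each bank has a \emph{set pool}, consisting of its candidates $u^+$, and a \emph{reset pool}, consisting of its candidates $u^-$.

\paragraph{Couplings.} The symmetric function $W$ on pairs of units is zero except in the following cases. In each, the cells belong to one player $Z$, and $i\le k$ is any stage owned by $Z$.
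\begin{itemize}
\item \emph{Address.} A cell with address $a$ has coupling $a_j$ to $r_{i-1,j}$, for every position $j$ of $a$.
\item \emph{Table.} A row cell with address $a$ has coupling $d\cdot\pi_Z(a,a')_j$ to each cell of column bank $j$ with address $a'$ and datum $d$.
\item \emph{Output.} A cell of column bank $j$ with datum $d$ has coupling $d$ to $r_{i,j}$.
\end{itemize}
Define a symmetric function on candidates by $J(u^\sigma,w^\tau)=\sigma\tau W(u,w)$, with three exceptions, all at pairs where $W=0$:
\begin{itemize}
\item $J(u^+,u^-)=5$ for every cell $u$;
\item $J(u^+,w^+)=1$ if $u$ and $w$ are consecutive copies of a cell;
\item $J(u^\sigma,w^\tau)=5$ if $u$ and $w$ are cells of different players.
\end{itemize}
The \emph{bias} $\beta$ is $-1$ at $u^+$ when $u$ is a copy other than the first, is $1$ at each $r_{0,j}^+$, and is $0$ elsewhere.

\paragraph{Schedule.} The schedule is a list of pools $P_1,\dots,P_T$. It begins with $r_{0,1},\dots,r_{0,\ell}$. For each stage $i=1,\dots,k$ it then lists, using the banks of the stage's owner:
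\begin{enumerate}
\item the row set pool;
\item the $\ell$ column set pools;
\item $r_{i,1},\dots,r_{i,\ell}$;
\item $r_{i-1,1},\dots,r_{i-1,\ell}$;
\item the $\ell$ column reset pools, and then the row reset pool.
\end{enumerate}
It ends with $r_{k,1},\dots,r_{k,\ell}$. Thus $T=O(k\ell)=O(m)$, and consecutive pools are distinct. At step $t$ the process picks an unpicked $x_t\in P_t$ of largest \emph{score}
\[
\score_t(x)=\beta(x)+\sum_{q<t}J(x,x_q).
\]

\begin{lemma}[reading a reusable table]\label{lem:schedule}
There are integers $\theta_P(t)$, independent of $\pi_A,\pi_B$, with $\theta_P(0)=0$ and $|\theta_P(t)-\theta_P(t-1)|\le5$, such that for every good pair:
\begin{enumerate}
\item[(a)] each $x_t$ is the unique maximizer in its pool, and $\score_t(x_t)\ge\theta_{P_t}(t)$;
\item[(b)] $\score_t(x)\le\theta_P(t)+5$ for every pool $P$ and every $x\in P$ unpicked before step $t$;
\item[(c)] the first pick from $r_{i,j}$ has sign $(p_i)_j$.
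\end{enumerate}
\end{lemma}

\begin{proof}
Let $\val(u)=[u^+\text{ picked}]-[u^-\text{ picked}]$, and call $u$ \emph{live} if $\val(u)\ne0$. Put
\[
F(u)=\sum_wW(u,w)\val(w),\qquad E(u)=\sum_w|W(u,w)\val(w)|,
\]
so that $|F(u)|\le E(u)$. A unit whose two candidates have both been picked contributes to neither sum. For a cell $u$, let $K(u)$ be five times the number of picks from the other player's cells. For a register, let $K(u)=0$.

As long as copies are used in order and only live cells are reset, an unpicked $u^\sigma$ has score $\sigma F(u)+K(u)$ plus a correction. In a set pool, the correction is $0$ for the first unused copy of each cell and $-1$ for later copies. In a reset pool, it is $5$ for a live cell and $0$ otherwise. In a register, it is the bias. The term $K$ is constant on each pool, so we omit it in the comparisons below.

We show by induction that, when stage $i$ begins, the live units are exactly the $r_{i-1,j}$, with values $(p_{i-1})_j$. The biases ensure this for $i=1$. Write $p_{i-1}=(a,a')$ and follow the five items of the stage.
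\begin{enumerate}
\item A row cell has $F=E=|I_1|$ exactly when its address is $a$. Since the pair is good, an unused copy exists. The first such copy is the unique maximizer.
\item A cell of column bank $j$ has $F=E=|I_2|+1$ exactly when its address is $a'$ and its datum is $\pi_Z(a,a')_j=(p_i)_j$. Again the first unused copy exists and is the unique maximizer.
\item The only live unit coupled to $r_{i,j}$ is the live cell of column bank $j$. So the candidate of sign $(p_i)_j$ wins, with score $E=1$.
\item One candidate of $r_{i-1,j}$ remains. Every live unit coupled to this register has address bit $(p_{i-1})_j$, so the remaining candidate has score $-E$.
\item The live units coupled to a cell of column bank $j$ are now the live row cell and $r_{i,j}$, so $E=2$. The reset candidate of the live cell scores $-2+5=3$, and all others score at most $2$. After these resets the row cells have $E=0$. The reset candidate of the live one scores $5$ and the others score $0$.
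\end{enumerate}
This restores the invariant and proves (c). The last $\ell$ picks of the schedule are forced and have score $E=0$.

Evaluate $E$ and $K$ just before step $t$, at any unit of $P$. Define $\theta_P(t)=-E$ if $P$ is a register from which a pick has been made, and $\theta_P(t)=E+K$ otherwise. These numbers depend only on which registers are live, how many cells of each bank are live, and how many picks each pool has supplied. They are therefore determined by the schedule.

A step changes $E$ by at most $1$ or changes $K$ by $5$, but never both, since $W$ vanishes between cells of different players. At the first pick from a register, $E\le1$, so the change of sign moves $\theta$ by at most $2$. This gives the bound on increments. The scores computed above give (a). The remaining candidate of a live register always has score $-E$, because every live cell coupled to the register agrees with its value. All other cases of (b) follow from $|F|\le E$.
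\end{proof}

\subsection{From the schedule to a covering instance}
Add \emph{clock} candidates $y_1,\dots,y_T$. Let $n_0$ be the total number of candidates, so that $m\le n_0=O(m)$. Put
\[
\Gamma=100n_0,\qquad \Lambda_t=\Gamma+5-27t,
\]
and note that $\Lambda_T>73n_0$. For each pair of distinct candidates, create $\mu$ terminals covered by exactly that pair, where
\begin{align*}
\mu(x,x')&=5-J(x,x')+34\,[x,x'\text{ lie in the same pool}]&&\text{for non-clocks }x,x',\\
\mu(y_t,x)&=5+\theta_P(t)-\theta_P(t-1)+17\,[P\notin\{P_{t-1},P_t\}]&&\text{for }x\in P,\\
\mu(y_t,y_{t'})&=0.
\end{align*}
Here $P_0$ is a symbol different from every pool, and we also write $\mu(y_t,P)$ for the second line. All values lie in $[0,40]$. Moreover $\mu(y_t,P)\le27$, and $\mu(y_t,P)\le10$ if $P\in\{P_{t-1},P_t\}$.

Finally, add private terminals so that the initial gain of each non-clock $x$ is $\Gamma+\beta(x)$, and that of $y_t$ is
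\[
\Lambda_t+33+\sum_{q<t}\mu(y_t,P_q).
\]
These gains lie in $[73n_0,\Gamma+11]$, so every candidate receives at least one private terminal. We call this unit-cost instance \emph{the machine}. It is defined for all pairs of permutations, and it has the following separation property:
\begin{quote}
($*$) No terminal is adjacent to cells of both players. The permutation $\pi_Z$ affects only terminals all of whose coverers belong to cells of $Z$.
\end{quote}

\begin{lemma}[greedy follows the schedule]\label{lem:clock}
For a good pair, greedy on the machine begins $y_1,x_1,y_2,x_2,\dots,y_T,x_T$, and each of these picks is the unique maximizer. When picked, $y_t$ has gain $\Lambda_t+33$, and $x_t$ has gain in $[\Lambda_t+17,\Lambda_t+22]$.
\end{lemma}

\begin{proof}
Let $x\in P$, and let $s_t$ count the indices $q\le t$ with $P_q=P$. Consecutive pools are distinct, so $P\notin\{P_{q-1},P_q\}$ for exactly $t-s_t-s_{t-1}$ indices $q\le t$. If $x$ is unpicked after $y_1,x_1,\dots,y_t$, its gain is therefore
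\begin{align*}
g(x)&=\Gamma+\score_t(x)-5(t-1)-34s_{t-1}-5t-\theta_P(t)-17(t-s_t-s_{t-1})\\
&=\Lambda_t+\score_t(x)-\theta_P(t)+17\,[P=P_t].
\end{align*}
Both just before and just after $y_t$ is picked, a clock $y_{t'}$ with $t'>t$ has gain
\[
\Lambda_{t'}+33+\sum_{q=t}^{t'-1}\mu(y_{t'},P_q)\le\Lambda_{t'}+33+10+27(t'-t-1)=\Lambda_t+16 .
\]

Assume greedy has picked $y_1,x_1,\dots,x_{t-1}$. A non-clock $x\in P$ now has gain $g(x)+\mu(y_t,P)$. By Lemma~\ref{lem:schedule}(b), this is at most $\Lambda_t+22+10$ if $P=P_t$, and at most $\Lambda_t+5+27$ otherwise. So $y_t$ wins with gain $\Lambda_t+33$. After that, Lemma~\ref{lem:schedule} shows that $x_t$ has gain in $[\Lambda_t+17,\Lambda_t+22]$ and strictly beats the rest of its pool. Other pools have gains at most $\Lambda_t+5$, and clocks have gains at most $\Lambda_t+16$.
\end{proof}

\subsection{Recording the endpoint in the cover}
So far $p_k$ is visible only in the order of the picks. The \emph{flagged machine} makes it visible in the selected set. First replace every terminal of the machine by two copies. Then, for each $j$, add two unit-cost \emph{flags} $o_j^+,o_j^-$. If $t$ is the first step at which $r_{k,j}$ is scheduled, the two flags share $2\Lambda_t$ new terminals. In addition, $o_j^\sigma$ shares one new terminal with $r_{k,j}^{-\sigma}$. Write $z=p_k$.

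\begin{lemma}[flags]\label{lem:flag}
For a good pair, every greedy run on the flagged machine picks $o_j^{z_j}$ before $x_T$ and never picks $o_j^{-z_j}$, for every $j$. Every pick up to $x_T$ has gain at least $2\Lambda_T$.
\end{lemma}

\begin{proof}
Doubling makes the winning margins of Lemma~\ref{lem:clock} at least $2$. The flags change the gain of a machine candidate by at most $1$. So the machine candidates are still picked in the order $y_1,x_1,\dots,x_T$.

Let $t<t'$ be the two steps at which $r_{k,j}$ is scheduled. Its flags have gain at most $2\Lambda_t+1$, and the machine picks up to $x_t$ have gain at least $2\Lambda_t+34$. So neither flag is picked before $x_t=r_{k,j}^{z_j}$. That pick leaves $o_j^{z_j}$ ahead of $o_j^{-z_j}$ by one. At its turn, $x_{t'}$ has gain at most $2(\Lambda_t-27+22)+1<2\Lambda_t$. Hence $o_j^{z_j}$ is picked before $x_{t'}$, and after that $o_j^{-z_j}$ has gain zero.
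\end{proof}

All degrees, including that of the center, are $O(m)$. In the next two sections we take $m=\Theta(\Delta)$ small enough that all degrees and costs are at most $\Delta$. Candidates have fixed names. Terminals of the flagged machine are named by their coverers and a serial number. Ports are ordered by name.

\section{Proof of Theorem~\ref{thm:rep}}\label{sec:rep}
Put $k=\lceil2L/\gamma_0\rceil$. If $k>m/h$, then $L=\Omega(\Delta/\log\Delta)$ and we are done. Otherwise run the network on the flagged machine for a uniform pair of permutations. Each terminal of this instance has at most two coverers.

Alice and Bob can simulate the run. Each player keeps the states of the candidates in their own cells and of the terminals adjacent to those candidates. Both keep the states of all other nodes, which we call \emph{public}. By ($*$), the two private parts are disjoint and nonadjacent, and the initial states and ports of public nodes do not depend on the input. The only public nodes with private neighbors are the center, the register candidates and the clocks. There are $O(k\ell)$ of them.

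In each layer, each player sends, for each of these nodes, the $\oplus$-aggregate of the messages it receives from that player's private nodes. Both players can then update every state they keep. The simulation uses $2L\le\gamma_0k$ messages and
\[
C=O(Lk\ell b)=O(L^2bh)
\]
bits. The flags are public. By Lemma~\ref{lem:flag}, the transcript and coins therefore give a guess for $p_k$ that is correct with probability at least $0.99/2$. Lemma~\ref{lem:chase} forces $C+k>\gamma_0M/\log k=\Omega(m^2/h^4)$. Hence $L^2b=\Omega(m^2/h^5)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:cost}}
Put $\rho=\lfloor3\alpha\rfloor-1\ge2$ and $w=2^{\rho+1}\rho(\ell+1)$, so that $h\le w=O(9^\alpha h)$. Suppose, for a small absolute constant $\varepsilon>0$, that
\begin{equation}\label{eq:assume}
Lbw\le\varepsilon m/h^{3/2}.
\end{equation}
It suffices to derive a contradiction. Put $k=\lceil2L/\gamma_0\rceil$. By \eqref{eq:assume}, $k\le m/h$ and $w\le m$.

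\paragraph{A set system.} There are a set $Y$ of size $w$ and subsets $Y_p$ of size $w/2$, one for each word $p$, with the following property. If at most $\rho$ of the sets $Y_p$ and $Y\setminus Y_p$ cover $Y$, then they include both $Y_p$ and $Y\setminus Y_p$ for some $p$.

To see this, first choose independent uniform subsets of a ground set of size $w/2$. A family of at most $\rho$ sets without such a pair misses each point independently with probability at least $2^{-\rho}$. The union bound gives failure probability at most $(2M)^\rho\exp(-2^{-\rho}w/2)<1$. Now add a second copy of the ground set, on which every subset is complemented. This makes the sizes equal and keeps the property.

\paragraph{The instance.} Let $N=\lfloor\sqrt M/10\rfloor=\Theta(m/h^{3/2})$. Carol holds words $\xi_1,\dots,\xi_N$ and Dave holds words $\eta_1,\dots,\eta_N$. Let $c=n_0+\ell$ if $\alpha>1$, and $c=1$ if $\alpha=1$. Extend the flagged machine as follows.
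\begin{itemize}
\item Add the terminals $Y$, and $2\ell$ \emph{hint} terminals $H_j^\sigma$. The flag $o_j^{-\sigma}$ covers $H_j^\sigma$.
\item Add two blocks of $2c$ terminals, one for Carol and one for Dave.
\item For each word $p$ in Carol's list, add a \emph{labeled} candidate with label $p$ and cost $c$. It covers $Y_p$, Carol's block, and $H_j^{p_j}$ for all $j$.
\item Do the same for Dave's list, using $Y\setminus Y_p$ and Dave's block.
\end{itemize}
All degrees and costs remain $O(m)$.

\paragraph{Greedy is optimal.} Suppose the pair of permutations is good and $z=p_k$ occurs in both lists. Every cover contains all machine candidates, a flag from each pair, and a labeled candidate from each list. So every cover costs at least $n_0+\ell+2c$.

Labeled candidates have ratio $g/c\le2+w/2+\ell<2\Lambda_T$, and the hints raise both flags of a pair by one. The proof of Lemma~\ref{lem:flag} therefore still applies up to $x_T$, except that each losing flag $o_j^{-z_j}$ is left with gain $1$. At that time the uncovered hints are exactly the $H_j^{z_j}$. Later machine picks do not affect labeled candidates, and all labeled candidates have ratio at least $2$. So a labeled candidate is picked before any losing flag.

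The gain of a labeled candidate is then $2c+w/2$ plus the number of positions at which its label agrees with $z$. Hence the first one picked has label $z$, and it covers all remaining hints. By the property of the set system, the next labeled pick is a candidate of the other list with label $z$. No flag or labeled candidate has positive gain afterwards. Every greedy cover thus costs exactly $n_0+\ell+2c$ and is optimal.

By the choice of $c$, a cover costing at most $\alpha$ times this amount has at most $\rho$ labeled candidates. It must therefore contain a candidate of Carol and a candidate of Dave with the same label.

\paragraph{Two distributions.} Under $\mathbb P_0$, both permutations and all $2N$ labels are independent and uniform. Under $\mathbb P_1$, we sample from $\mathbb P_0$ and then overwrite an independent uniform position of each list with $z$. Under $\mathbb P_1$, the lists share a label other than $z$ with probability at most $N^2/M\le0.01$.

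Let $\mathcal L$ be the list of labels of the first $\rho$ candidates of Carol that the network selects, or of all of them if there are fewer. By averaging, we can fix the network's random string so that
\begin{equation}\label{eq:success}
\mathbb P_1[z\in\mathcal L]\ge0.99/2-0.01>0.48 .
\end{equation}

\paragraph{A four-party protocol.} Extend the simulation of Section~\ref{sec:rep} to four players who write on a blackboard. Carol and Dave keep their own candidates and blocks. The hints and the terminals of $Y$ are public. At the start, Carol and Dave each announce how many of their candidates cover each of these terminals. With Carol's candidates named before Dave's, this supplies all the degrees and ports that are needed. In each layer they write their partial aggregates for these terminals and for the center. At the end Carol writes $\mathcal L$. The protocol is defined on all inputs, even those for which some terminal has no coverer.

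By \eqref{eq:assume}, Carol and Dave each write at most $C'=O(Lbw)=O(\varepsilon N)$ bits. Alice and Bob write $2L$ messages of total length $C$, where
\[
C+k=O(L^2bh)=O(\varepsilon^2m^2/h^4)\le\gamma_0M/\log k .
\]

\paragraph{The protocol cannot find $z$.} Let $\tau$ be the transcript. For each word $p$ define
\[
q_\tau(p)=\frac1N\sum_i\mathbb P_0[\xi_i=p\mid\tau],\qquad q'_\tau(p)=\frac1N\sum_i\mathbb P_0[\eta_i=p\mid\tau].
\]
The density of $\mathbb P_1$ with respect to $\mathbb P_0$ is $\frac MN|\{i:\xi_i=z\}|\cdot\frac MN|\{i:\eta_i=z\}|$. The inputs that produce a given transcript form a product set, so under $\mathbb P_0$ the four inputs remain independent given $\tau$. Consequently
\begin{equation}\label{eq:density}
\mathbb P_1(\tau,z)=\mathbb P_0(\tau,z)\cdot Mq_\tau(z)\cdot Mq'_\tau(z).
\end{equation}

We now work under $\mathbb P_0$, and write $U$ for the uniform distribution on words. Convexity of relative entropy and independence of the inputs give
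\[
\E\,\mathrm{KL}(q_\tau\,\|\,U)\le\frac1N\sum_iI(\xi_i;\tau)\le\frac1NI(\xi;\tau\mid\pi_A,\pi_B,\eta)\le\frac{C'}N=O(\varepsilon).
\]
The last inequality holds because Carol's bits determine $\tau$ once the other inputs are given. By Pinsker's and Jensen's inequalities, the expected total variation distance between $q_\tau$ and $U$ is $O(\sqrt\varepsilon)$. The same holds for $q'_\tau$. Hence the set
\[
Q_\tau=\mathcal L\cup\{p:Mq_\tau(p)<0.9\}\cup\{p:Mq'_\tau(p)<0.9\}
\]
has expected size at most $\rho+O(\sqrt\varepsilon M)$. Since $\rho\le m=o(M)$, for small $\varepsilon$ we have $|Q_\tau|\le\gamma_0M$ with probability at least $0.9$.

Under $\mathbb P_0$, Alice and Bob can treat the two lists as public coins and simulate Carol and Dave without communication. Apply Lemma~\ref{lem:chase} to $Q_\tau$, replaced by the empty set when it is too large. This gives $\mathbb P_0[z\notin Q_\tau]\ge0.8$. By \eqref{eq:density},
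\[
\mathbb P_1[z\notin\mathcal L]\ge\mathbb P_1[z\notin Q_\tau]\ge0.9^2\cdot0.8>0.64,
\]
which contradicts \eqref{eq:success}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:stream}}
Take the machine, without doubling or flags. Replace each candidate by $40$ pairwise nonadjacent clones, numbered modulo $40$. For distinct candidates $x,x'$, join clone $i$ of $x$ to clone $i'$ of $x'$ when $(i+i')\bmod40<\mu(x,x')$. Add $\Gamma+11$ dummy vertices. If $x$ has $d$ private terminals, join each of its clones to the first $d$ dummies. The graph is simple and has $O(m)$ vertices. Choose $m=\Theta(n)$ and add isolated vertices to reach exactly $n$.

Whenever the deleted vertices form whole clone classes, the degree of each remaining clone equals the gain of its candidate. Dummies have degree at most $40n_0<\Lambda_T$. By Lemma~\ref{lem:clock}, for a good pair the vertices of maximum degree are therefore exactly the clones of the next greedy pick. Deleting one of them does not change the degrees of the others, so the whole class is deleted consecutively. Thus every maximum-degree peeling order begins with the classes of $y_1,x_1,\dots,y_T,x_T$. By Lemma~\ref{lem:schedule}(c), it reveals $p_k$. The minimum-degree peeling orders of the complement graph are the same orders.

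By ($*$), every adjacency depends on at most one of the permutations. So the edges of the graph, or of its complement, can be split between Alice and Bob. They simulate $p$ passes with $2p$ messages of $S$ bits each. Put $k=\lceil2p/\gamma_0\rceil$, which is at most $m/h$ if $\gamma$ is small. The final memory state and the coins give $p_k$ with probability at least $0.99/2$. Lemma~\ref{lem:chase} yields $2pS+k>\gamma_0M/\log k$, and hence $pS=\Omega(n^2/\log^4n)$.\hfill$\square$

\end{document}
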